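# Deterministic Compression Cannot Beat Rounding: Tight Worst-Case Bit Complexity of Nonconvex Federated Learning with Arbitrary Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback makes greedy compressors such as top-$k$ converge under arbitrary data heterogeneity. In the known general guarantees, however, the extra rounds cancel the savings per round. We prove that in the worst case no deterministic method avoids this.

Consider $n\ge2$ clients with $L$-smooth losses on $\mathbb R^d$ and initial gap $\Delta$. Suppose that $T=L\Delta/\epsilon^2$ exceeds a constant and that $d$ exceeds a constant times $\log^2(nT)$. Then every deterministic protocol for finding an $\epsilon$-stationary point communicates $\Omega(ndT)$ bits on some instance. This holds for arbitrary encodings, even if each client knows its entire loss function and has unlimited computation. With a server, error feedback with plain rounding matches the bound up to an additive $O(nd\log n)$.

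Under the Polyak-Łojasiewicz (PL) condition with a large enough condition number $\kappa$, the complexity is $\Theta(nd\kappa\log(\Delta/\epsilon))$, up to the same additive term. Here we require $\epsilon\le\Delta/\kappa^2$ and $d$ above a constant times $\log^3(n\Delta/\epsilon)$. On every connected decentralized network, both lower bounds are tight within a factor $O(\log n)$.

## 1 Introduction

In federated learning, $n$ clients cooperate to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$

where the smooth, possibly nonconvex loss $f_i$ is known only to client $i$. We allow arbitrary heterogeneity, meaning that no similarity between the losses is assumed. In the *distributed* setting the clients talk to a server. In the *decentralized* setting they talk along the edges of a graph. Gradient descent reaches $\|\nabla f\|\le\epsilon$ in $O(T)$ iterations, where $T=L\Delta/\epsilon^2$, and so it uploads $O(ndT)$ numbers. The purpose of compression is to lower this total.

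### 1.1 Greedy compression and error feedback

The top-$k$ compressor keeps the $k$ largest coordinates of a vector, a fraction $\delta=k/d$. Error feedback (Seide et al. 2014; Stich, Cordonnier, and Jaggi 2018) corrects its bias. EF21 (Richtárik, Sokolov, and Fatkhullin 2021) converges under arbitrary heterogeneity in $O(T/\delta)$ rounds. EFSkip (Bao et al. 2025), the starting point of this work, also matches the gradient complexity of uncompressed SGD, using $O(T\log(n)/\delta)$ rounds.

Multiplying either round bound by the $nk$ coordinates sent per round gives at least $ndT$. Gains for top-$k$ have been proved under additional structure, such as rare features (Richtárik, Gasanov, and Burlachenko 2023). Random sparsification needs no such structure: for $d\ge\sqrt n$, MARINA uploads $O(nd+\sqrt n\,dT)$ coordinates (Gorbunov et al. 2021). This leaves a basic question.

*Can a better feedback rule, a better deterministic compressor, or more local computation reduce the total communication?*

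### 1.2 Known lower bounds

Huang et al. (2022) prove that $\Omega(T/\delta)$ rounds are needed by a restricted class of algorithms when the adversary also chooses the compressor. Tyurin (2025, 2026) treats zero-respecting algorithms with data-independent sparsifiers. These results do not constrain top-$k$, which looks at the vector before choosing coordinates.

Bounds for unrestricted messages go back to Tsitsiklis and Luo (1987). Korhonen and Alistarh (2021) obtain a bound of order $nd$ times a logarithm of the accuracy, and Ghadiri et al. (2024) study structured convex problems. We know of no earlier bound in this model that contains the product $ndT$.

Gradient *queries* are better understood. Gradient descent is optimal (Carmon et al. 2020), even in fixed dimension (arXiv:2612.39689). For individually smooth finite sums, the randomized query complexity is $\Theta(n+\sqrt n\,T)$ (Peng, Tang, and Jia 2026). Query bounds do not apply to clients that know their functions.

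## 2 Contributions

We answer the question negatively in the worst case. Table 1 summarizes the results.

| Setting | Result | Total communication |
|---|---|---|
| Distributed | EF21 with top-$k$ | $O(ndT)$ coordinates uploaded |
| Distributed | EFSkip with top-$k$ | $O(ndT\log n)$ coordinates uploaded |
| Distributed | **Theorem 1** | $\Omega(ndT)$ bits |
| Distributed | Theorem 2 | $O(nd(T+\log n))$ bits |
| Decentralized | **Theorem 3** | $\Omega(ndT)$ and $O(ndT\log n)$ bits |
| Both, under PL | **Theorem 4** | Theorems 1–3 with $\kappa\log(\Delta/\epsilon)$ in place of $T$ |

Table 1: The lower bounds cover all deterministic protocols. They require $T\ge C$ and $d\ge C\log^2(nT)$. Under PL they require $\kappa\ge C$, $\epsilon\le\Delta/\kappa^2$ and $d\ge C\log^3(n\Delta/\epsilon)$.

**Communication complexity.** On some instance, the average client must send a constant number of bits per coordinate for each of the $T$ steps in the guarantee of gradient descent. Hence, up to the encoding length of a coordinate, the factor $1/\delta$ in the round complexities of EF21 and EFSkip is necessary for top-$k$ itself (Corollary 1).

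**Computation complexity.** The lower bounds allow unlimited local computation, so local steps and exact local solvers do not help. The matching algorithm evaluates only $O(T)$ exact gradients per client.

**Scope.** The constants are absolute but not optimized. We make no lower-bound claim for randomized communication or for convex losses.

### 2.1 Our proof vs. previous techniques

The proof has two parts.

The first is a discrete problem, a hidden chain of locks and keys (Appendix B). Each key is the average of vectors held by half of the clients. After $cnd$ bits, for a small constant $c$, an adversary can still move this average close to almost any target. A reduction from set disjointness shows that the clients cannot start work on later links in advance.

This part builds on pointer chasing (Nisan and Wigderson 1993), on simulation arguments (Raz and McKenzie 1999), and on the use of concentration for the gap-Hamming gadget (Chattopadhyay et al. 2019). Disjointness reductions for search problems appear in Göös and Pitassi (2018). Hidden paths underlie the communication bounds for local search and potential games (Babichenko, Dobzinski, and Nisan 2019; Babichenko and Rubinstein 2020).

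The second part embeds a chain of length $\Theta(T)$ in a smooth function (Appendix C). A workspace of dimension about $d/2$ is reused for every key. Xia and Yuan (2026) use a related split into chain and workspace variables for zeroth-order queries, in dimension of order $T\log T$. Our function must also be an average of functions that reveal little to their owners. It stores progress in a smooth binary counter, which is why polylogarithmic dimension suffices.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ and asymptotic notation refer to absolute positive constants. The parameters $n,d,L,\Delta,\epsilon$, and later $\mu$, are known to everyone.

**Definition 1 (Deterministic protocol).** *Client $i$ knows $f_i$ completely, and the clients write bits on a public board. The board determines whether the protocol has halted and, if not, who writes next. The next bit is an arbitrary function of the board and the writer's loss. The output $\hat x$ is drawn from a distribution determined by the final board and the loss of one designated client. The cost is the largest number of bits written on any instance.*

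A server knows only the board, so its broadcasts are free in this model. Network messages are covered by copying them to the board. As usual, silence carries no free information: a client that decides to skip a round spends a bit to say so.

The final random draw accommodates methods that return a random iterate. Thus EF21 and EFSkip-SGD, run with top-$k$, exact gradients and finite-precision messages, are deterministic protocols. Exact gradients satisfy every bounded-variance assumption, so a guarantee for stochastic gradients must cover this case too.

We use one result from communication complexity.

**Fact 1** (Kalyanasundaram and Schnitger 1992; Razborov 1992). *Two parties hold subsets of $[h]$ that have at most one common element. Deciding whether the subsets intersect, with public coins and error at most $1/3$, requires $\Omega(h)$ bits.*

## 4 Bit Complexity in the Distributed Setting

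### 4.1 The rounding algorithm

The benchmark is EF21 with rounding to a shrinking grid. Such schemes are standard (Tsitsiklis and Luo 1987; Korhonen and Alistarh 2021), and we include one to establish tightness. Let $[x]_\nu$ be an integer vector nearest to $\sqrt d\,x/\nu$.

**Algorithm 1: Rounded error feedback**

Input: final precision $\nu_{\rm end}$.

1. Set $x=0$ and $\nu=\sqrt{2L\Delta}$. Client $i$ computes $w_i=[\nabla f_i(x)]_\nu$. The server learns $w=\sum_iw_i$ by the modular summation in Appendix A.
2. The server rounds $w/n$ to a nearest integer vector $\tilde w$ and broadcasts it. Put $v=\nu\tilde w/\sqrt d$.
3. If $\|v\|\ge4\nu$, take the step $x\leftarrow x-v/L$. Otherwise, return $x$ if $\nu\le\nu_{\rm end}$, and halve $\nu$ if not.
4. Client $i$ computes $w_i'=[\nabla f_i(x)]_\nu$. It sends $w_i'-w_i$ after a step, or $w_i'-2w_i$ after a halving, and sets $w_i\leftarrow w_i'$. The server updates $w$. Go to line 2.

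### 4.2 Theoretical results

**Assumption 1 (Smoothness).** *Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.*

**Assumption 2 (Initial gap).** *With $f^*=\inf f$, we have $f(0)-f^*\le\Delta$.*

**Theorem 1.** *Let $n\ge2$, $T=L\Delta/\epsilon^2\ge C$ and $d\ge C\log^2(nT)$. Any deterministic protocol that guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ under Assumptions 1 and 2 has cost at least $c\,ndT$.*

**Theorem 2.** *Let $n\ge2$ and $T\ge1$. Under Assumptions 1 and 2, Algorithm 1 with $\nu_{\rm end}=\epsilon/5$ returns $x$ with $\|\nabla f(x)\|\le\epsilon$. It uses:*

*i) $O(nd(T+\log n))$ bits, counting both directions;*

*ii) $O(T)$ exact gradients per client.*

A message containing at most $k$ coordinates with $b_0$ bits each can be encoded, together with their positions, in $O(k(b_0+\log(ed/k)))$ bits. Theorem 1 therefore gives the following.

**Corollary 1.** *In the setting of Theorem 1, suppose that in each round every client sends at most $k=\delta d$ coordinates with $b_0$ bits each, chosen by top-$k$ or any other deterministic rule. Then on some instance*

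$$\#\mathrm{rounds}=\Omega\Big(\frac{L\Delta}{\delta\,(b_0+\log(e/\delta))\,\epsilon^2}\Big).$$

## 5 Bit Complexity in the Decentralized Setting

Now the clients are the nodes of a connected undirected graph, and one of them produces the output. We count the bits on all edges. Algorithm 1 runs on a spanning tree: the root acts as the server, and messages are added on their way up.

**Theorem 3.** *Under the hypotheses of Theorem 1, on every connected graph, deterministic protocols need $\Omega(ndT)$ bits in the worst case. Algorithm 1 uses $O(ndT\log n)$ bits.*

We do not determine for which graphs the logarithmic factor is necessary.

## 6 Bit Complexity Under the PL Condition

**Assumption 3 (PL condition).** *The average loss satisfies $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$. We write $\kappa=L/\mu$.*

**Theorem 4.** *Let $n\ge2$, $\kappa\ge C$, $\epsilon\le\Delta/\kappa^2$ and $d\ge C\log^3(n\Delta/\epsilon)$. Put $T_{\rm PL}=\kappa\log(\Delta/\epsilon)$. Consider the goal $\mathbb E[f(\hat x)-f^*]\le\epsilon$ under Assumptions 1–3.*

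*i) Every deterministic protocol has cost at least $c\,ndT_{\rm PL}$.*

*ii) Algorithm 1 with $\nu_{\rm end}=\sqrt{2\mu\epsilon}/5$ reaches the goal. It uses $O(nd(T_{\rm PL}+\log n))$ bits with a server, and $O(ndT_{\rm PL}\log n)$ bits on any connected graph.*

The hard instances are not convex, so part i) does not transfer to strongly convex problems.

## A Proofs of the Upper Bounds

**Coding.** Encode each coordinate with a self-delimiting integer code. By Jensen's inequality, a vector $w\in\mathbb Z^d$ then takes $O(d\log(2+\|w\|^2/d))$ bits.

**Initialization.** The individual $w_i$ may be arbitrarily large. However, $\|\nabla f(0)\|\le\sqrt{2L\Delta}$, so their sum lies in
$$X=\{w\in\mathbb Z^d:\|w\|\le\tfrac32n\sqrt d\}.$$
The coding bound gives $\log|X|=O(d\log n)$.

Take a prime $\mathfrak p\in(|X|^2,2|X|^2]$. Distinct points of $X$ remain distinct modulo $\mathfrak p$, so a random linear form modulo $\mathfrak p$ identifies a given pair with probability $1/\mathfrak p$. Some fixed form is therefore injective on $X$. Each client sends the value of this form on $w_i$, and the server adds the values and decodes $w$. This costs $O(d\log n)$ bits per link.

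**Iterations.** The two roundings give $\|v-\nabla f(x)\|\le\nu$. A step decreases $f$ by at least
$$\frac1L\Big(\frac{\|v\|^2}2-\nu\|v\|\Big)\ge\frac{\|v\|^2}{4L}.$$
After a step, $\|w_i'-w_i\|\le\sqrt d(1+\|v\|/\nu)$. After a halving, $\|w_i'-2w_i\|\le2\sqrt d$. So an iteration costs $O(d(1+\|v\|^2/\nu^2))$ bits per link.

An epoch with precision $\nu$ and starting gap $\Delta'$ therefore uses $O(1+L\Delta'/\nu^2)$ iterations and $O(d(1+L\Delta'/\nu^2))$ bits per link. It ends with $\|\nabla f(x)\|\le5\nu$. Summing over epochs with $\Delta'\le\Delta$ proves Theorem 2.

Under PL, every epoch starts with $\|\nabla f(x)\|\le10\nu$, and hence with $\Delta'\le50\nu^2/\mu$. It costs $O(d\kappa)$ bits per link. There are $O(\log(\kappa\Delta/\epsilon))=O(\log(\Delta/\epsilon))$ epochs, and the final gap is at most $25\nu_{\rm end}^2/(2\mu)=\epsilon$.

On a spanning tree, the norm bounds for partial sums are at most $n$ times larger. This adds $O(d\log n)$ bits per edge and iteration, which proves the upper bounds in Theorems 3 and 4. ∎

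## B A Chain of Locks and Keys

Fix positive integers $m,p,N$. Put $K=3(mpN)^3$ and $\Sigma=\{\pm p^{-1/2}\}^p$. The *chain problem* has $m$ key holders and $m$ lock holders.

- All key holders know bits $\alpha_{t,a}$, for $t\in[N]$ and $a\in[K]$. Key holder $i$ also has a private table of keys $\xi_{i,t,a}\in\Sigma$, for $0\le t\le N$ and $a\in[K]$.
- All lock holders know bits $\beta_{t,a}$ and a table of locks $g_{t,a}\in\Sigma$, for $t\in[N]$ and $a\in[K]$.

We call $t$ the layer and write $\bar\xi_{t,a}=\frac1m\sum_i\xi_{i,t,a}$. Put $a_0=1$. An input is *valid* if for every $t\in[N]$:

- **(V1)** exactly one index $a_t$ has $\alpha_{t,a_t}=\beta_{t,a_t}=1$;
- **(V2)** $\|g_{t,a}-g_{t,a'}\|\ge1$ whenever $a\ne a'$;
- **(V3)** $\|\bar\xi_{t-1,a_{t-1}}-g_{t,a_t}\|\le1/8$.

**Proposition 1.** *Let $p\ge C\log K$ and $b=\lfloor2^{-22}mp\rfloor$. A deterministic protocol whose final board determines $a_N$ on every valid input writes more than $bN$ bits on some valid input.*

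Let $X$ be a nonempty set of tables with entries in $\Sigma$. Its *density* is the fraction of all tables that it contains. A value is *popular* at an entry if a uniform member of $X$ takes that value there with probability at least $1/(2|\Sigma|)$. The entry is *fresh* if at least half of all values are popular.

**Lemma 1.** *If $X$ has density at least $2^{-Z}$, then at most $6Z$ entries are not fresh.*

*Proof.* An entry that is not fresh has total variation distance at least $1/4$ from uniform. By Pinsker's inequality, its entropy is at most $\ln|\Sigma|-1/8$. By subadditivity of entropy, these deficits sum to at most $Z\ln2$. ∎

*Proof of Proposition 1.* Suppose that a correct protocol writes at most $bN$ bits on every valid input. Extend its next-bit functions arbitrarily to all individual inputs.

We describe a public-coin procedure for Alice, who knows $\alpha$, and Bob, who knows $\beta$. For now assume (V1). The procedure has $N$ phases, and both parties are told $a_t$ in the middle of phase $t$.

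**State.** Bob keeps a set $Y$ of lock tables. Initially it consists of all tables satisfying (V2). By Hoeffding's inequality, its density is at least $1-NK^2e^{-p/8}\ge1/2$.

At the start of phase $t$, Alice has for each $i$ a set $\Sigma_i$ containing at least half of $\Sigma$. For each $v\in\Sigma_i$ she has a set $X_i^v$ of key tables whose entry $(t-1,a_{t-1})$ equals $v$. Initially $\Sigma_i=\Sigma$, and $X_i^v$ contains all such tables.

**Phase $t$, part 1: simulation.** The parties generate the next $b$ bits of the board, or fewer if the protocol halts, and tell them to each other.

When a lock holder writes, Bob chooses the majority bit over $Y$ and restricts $Y$ accordingly. When key holder $i$ writes, Alice finds a majority bit within each $X_i^v$. She chooses a bit that occurs in this way for at least half of the values $v\in\Sigma_i$. She keeps those values and restricts their sets $X_i^v$. Each retained set loses at most a factor of two per bit.

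If key holder $i$ wrote $b_i$ bits, then $\Sigma_i$ now has density at least $2^{-b_i-1}$. For $g\in\Sigma$, let $\sigma_i(g)$ be a nearest point of $\Sigma_i$.

Let $\bar h_i$ be the mean Hamming distance from a uniform $g$ to $\Sigma_i$. The bounded-differences inequality gives $2^{-b_i-1}\le\exp(-2\bar h_i^2/p)$. Squared Euclidean distance on $\Sigma$ is $4/p$ times Hamming distance. By Jensen's inequality and $p\ge2^{22}$,
$$\mathbb E_g\Big\|\frac1m\sum_i\sigma_i(g)-g\Big\|^2\le4\sqrt{\frac{b/m+1}{2p}}\le2^{-9}.$$
Hence at least $7/8$ of all $g$ satisfy
$$\Big\|\frac1m\sum_i\sigma_i(g)-g\Big\|\le\frac18.\tag{2}$$

**Part 2: lists.** Every set of tables will have density at least $2^{-Z}$, where $Z=(N+1)(b+p+1)$. We verify this after part 3.

Say that $g$ *spoils* $a$ if the entry $(t,a)$ is not fresh in $X_i^{\sigma_i(g)}$ for some $i$. By Lemma 1, each $g$ spoils at most $6mZ$ indices. Alice lists the indices spoiled by more than $1/8$ of all $g$. There are at most $48mZ$ of them. If $t=N$ and the protocol has halted, she adds its answer to her list.

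Bob lists the at most $6Z$ indices $a$ for which $(t,a)$ is not fresh in $Y$.

The parties are now told $a_t$. If it is on either list, the procedure stops with a *hit*.

**Part 3: extension.** Otherwise, at least $3/4$ of all $g$ satisfy (2) and do not spoil $a_t$. At least half are popular in $Y$ at $(t,a_t)$. So at least a quarter are acceptable to both parties.

They test $\lceil4\ln(4N)\rceil$ public random candidates, using two bits for each. They abort if none is acceptable, which has probability at most $1/(4N)$.

Given the first acceptable $g$, Bob restricts $Y$ to tables with $g_{t,a_t}=g$. Alice takes $X_i^{\sigma_i(g)}$ and lets the new $\Sigma_i$ be its set of popular values at $(t,a_t)$. She splits it according to these values to obtain the new sets $X_i^v$.

These restrictions lose a factor of at most $2^{p+1}$, and part 1 loses at most $2^b$. Initial densities are at least $2^{-p}$, so the density claim holds.

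**A hit is likely.** Suppose that all phases finish with no hit and no abort. Choose any remaining table for each key holder, and any table in $Y$. The sets were nested, so these tables form a valid input that produces the simulated board. The protocol must therefore have halted with the answer $a_N$. But then phase $N$ had a hit, a contradiction.

So for every $(\alpha,\beta)$ satisfying (V1), a hit occurs with probability at least $3/4$.

**Reduction from disjointness.** Let $h=K/3$. Draw the layers $(\alpha_t,\beta_t)$ independently, each as a uniform pair of $h$-subsets of $[K]$ with exactly one common element. For some fixed $t^*$, a hit occurs in phase $t^*$ with probability at least $3/(4N)$.

Given an instance of Fact 1, Alice and Bob proceed as follows.

1. They pad their sets to size $h$, using two disjoint pools of $h$ dummy elements, and apply a public random permutation of $[K]$.
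2. They use the result as layer $t^*$ and sample all other layers publicly.
3. They run the procedure until the lists of phase $t^*$ are formed. This needs only $a_1,\dots,a_{t^*-1}$, which are public.
4. They exchange the lists and test each listed index for membership in both sets.

If the sets are disjoint, they find nothing. If the sets intersect, the layers have the distribution above, so they find the common element with probability at least $3/(4N)$.

Repeating $2N$ times solves the problem in Fact 1. The communication is
$$O\big(N(Nb+N\log(4N)+mZ\log K)\big)=O((mpN)^2),$$
because $\log K\le p$. Since $h=(mpN)^3$ and $p$ exceeds a large constant, this contradicts Fact 1. ∎

## C Proof of Theorem 1

### C.1 The construction

Let $M=2^H$ with $H\ge1$, and let $N=M-1$. Choose unit vectors $u_1,\dots,u_K\in\mathbb R^q$ with pairwise inner products at most $1/8$. Normalized random sign vectors show that $q=\lceil256\ln K\rceil$ suffices. The spherical caps $\{v:\langle u_a,v\rangle>3/4\}$ are then disjoint.

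The variables are a workspace $z\in\mathbb R^p$ and blocks $y_0,\dots,y_{H-1}\in\mathbb R^q$. For a large constant $\ell$, put
$$\ell_k=\ell\,2^{k/2},\qquad r_k=\|y_k\|,\qquad\hat y_k=y_k/r_k,\qquad\rho_k=r_k/\ell_k.$$

**The counter.** The *displayed time* $t(y)\in\{0,\dots,M-1\}$ has binary digit $k$ equal to one exactly when $\rho_k>5/2$. For $t\ge1$, let $k(t)$ be the position of the lowest digit one of $t$. Let $t[k]$ be obtained from $t$ by setting digit $k$ to one and all lower digits to zero. Thus $t[k(t)]=t$, and $t[k(t+1)]=t+1$ for $t\le M-2$.

The intended descent is as follows. At time $t$, block $k(t)$ points along $u_{a_t}$ and selects a key. The key moves $z$ to the next lock. That lock pushes block $k(t+1)$ outward along $u_{a_{t+1}}$, and this motion resets the lower blocks.

**Cutoffs.** Fix smooth functions with values in $[0,1]$:

- $\lambda=1$ outside $(1,4)$ and $\lambda=0$ on $[2,3]$, with $\lambda$ monotone on $[1,2]$ and on $[3,4]$;
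- $\eta=1$ outside $(2,3)$, and $\eta=0$ near $5/2$;
- $\psi(s)=0$ for $s\le3/4$, and $\psi(s)=1$ for $s\ge0.9$;
- $\chi(s)=1$ for $s\le1/4$, and $\chi(s)=0$ for $s\ge1/2$.

Put $\Lambda_k=\prod_{j>k}\lambda(\rho_j)$, including $k=-1$, and $\Xi_k=\prod_{j>k}\eta(\rho_j)$.

Define $\phi$ by $\phi(0)=0$ and $\phi'(s)=\min\{1,5-|s|\}_+$, and let $\pi(z)=\phi(\|z\|)z/\|z\|$ with $\pi(0)=0$. Then $\pi(z)=z$ for $\|z\|\le4$. Also $\|\pi\|\le5$, $\|D\pi\|\le1$, and $D\pi$ is $O(1)$-Lipschitz.

**Radial profiles.** Set $A=8(1+7\max|\chi'|)$, $D_0=5A+7$ and $D_{k+1}=2D_k+84\ell_k$. We choose $\ell\ge D_0$ after $A$. Solving the recursion gives
$$D_k\le145\,\ell\,2^k=145\,\ell_k^2/\ell.\tag{3}$$
Define three functions that vanish at zero by
$$\begin{aligned}
\Phi_k'(r)&=\min\{r,1\}+(r-5\ell_k)_+,\\
S_k'(r)&=2\min\{r-1,\ 14\ell_k-r\}_+,\\
P_k'(r)&=\min\{r-2,\ 12,\ 7\ell_k-r\}_++\frac{D_k}{\ell_k}\big(-\lambda'(r/\ell_k)\big)_+.
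\end{aligned}$$
Thus $S_k=0$ on $[0,1]$ and $S_k=(r-1)^2$ on $[1,7\ell_k]$. Moreover $0\le P_k\le D_k+84\ell_k$, so
$$D_0+\sum_{j<k}\max P_j\le D_k.\tag{4}$$

**The function.** Take locks satisfying (V2). Take parameters $\theta_{t,a}\in[0,1]$, vectors $\xi_{t,a}$ of norm at most $2$, and $\omega\in[0,2]$. For unit vectors $v$ and $t\ge1$, define
$$Q_t(v)=1-\sum_a\theta_{t,a}\,(4\langle u_a,v\rangle-3)_+^2\ \in[0,1].$$
Put $V_0=\xi_{0,1}$, and $V_t=\sum_a\psi(\langle u_a,\hat y_{k(t)}\rangle)\,\xi_{t,a}$ for $t\ge1$. Let $B_{M-1}=0$, and for $t\le M-2$ let
$$B_t=A\langle V_t,\pi(z)\rangle+\frac54\,\omega\sum_a\chi(\|z-g_{t+1,a}\|)\,\phi(\langle u_a,y_{k(t+1)}\rangle).$$
With $t=t(y)$, set
$$\begin{aligned}
U(y)&=\sum_k\Big[\Phi_k(r_k)+\Xi_kS_k(r_k)Q_{t[k]}(\hat y_k)-\Lambda_kP_k(r_k)\Big],\\
W(y,z)&=\Lambda_{-1}B_t,\\
F(y,z)&=\tfrac A2\|z\|^2+U(y)-W(y,z).
\end{aligned}$$

This expression is affine in $(\theta,\xi,\omega)$. Key holder $i$ uses the parameters $(\alpha,2\xi_i,0)$, and each lock holder uses $(\beta,0,2)$. Every player can form its function from its own input. The average of the $2m$ functions has parameters
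$$\big((\alpha+\beta)/2,\ \bar\xi,\ 1\big).\tag{5}$$

### C.2 Properties

**Lemma 2.** *For all parameters above, $U$, $W$ and $F$ have $O(1)$-Lipschitz gradients, and $W$ and $\nabla W$ are $O(1)$. The function $U-\sum_k\Phi_k$ is $O(M)$ in absolute value, and its gradient is $O(\sqrt M)$. Also $F(0)=0$ and $\inf F\ge-O(M)$.*

*Proof.* The index $t(y)[k]$ changes only where $\Xi_k$ vanishes locally. Likewise $t(y)$ changes only where $\Lambda_{-1}$ vanishes locally. So all gradients are locally Lipschitz, and it suffices to bound Hessians almost everywhere.

The caps are disjoint, so $Q_t$ has bounded first and second derivatives. By (3), the functions $S_kQ_t$ and $P_k$ of $y_k$ have size $O(\ell_k^2)$, gradient $O(\ell_k)$ and Hessian $O(1)$. A cutoff in block $j$ has gradient $O(1/\ell_j)$ and Hessian $O(1/\ell_j^2)$.

Hence block $(i,j)$ of the Hessian of $U-\sum_k\Phi_k$ has norm
$$O\Big(\sum_{k\le\min(i,j)}\frac{\ell_k^2}{\ell_i\ell_j}\Big)=O(2^{-|i-j|/2}).$$
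The row sums of these bounds are $O(1)$, and so is the operator norm. In the same way, block $i$ of the gradient is $O(\ell_i)$, and the value is $O(\sum_k\ell_k^2)=O(M)$.

The product $\Lambda_{-1}$ has bounded gradient and Hessian. On the region $t(y)=t$, the function $B_t$ and its first two derivatives are bounded. Indeed, each of its two sums has at most one nonzero term, and $r_{k(t)}>5\ell/2$ when $t\ge1$. The remaining claims follow directly. ∎

From now on, take a valid input and the parameters (5). Then $|B_t|\le D_0$. For large $\ell$ we also have $\|\nabla_yB_t\|\le5/4+O(A/\ell)\le2$.

Put $h_k=S_k(r_k)Q_{t[k]}(\hat y_k)$. Call block $k$ *aligned* if $Q:=Q_{t[k]}(\hat y_k)<1/2$. We split vectors in block $k$ into a radial part, along $\hat y_k$, and a tangential part.

Off the chain we have $\theta\le1/2$. So in an aligned block, $s=\langle u_{a_{t[k]}},\hat y_k\rangle$ satisfies $4s-3>1/\sqrt2$, and in particular $s>0.92$. The spherical gradient of $Q$ has squared norm $64(4s-3)^2(1-s^2)\ge32(1-s)$, while $Q\le8(1-s)$. Its norm is therefore at least $2\sqrt Q$. For an aligned block with $2\le r_k\le7\ell_k$, this gives
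$$0\le\partial_rh_k\le2\|\nabla_{\rm tan}h_k\|,\qquad h_k\le\|\nabla_{\rm tan}h_k\|^2.\tag{6}$$
A block with $1\le r_k\le7\ell_k$ that is not aligned has $\partial_rh_k\ge r_k-1$.

Call $y$ *finished* if every block is aligned and has $\rho_k>4$. This is an open condition. A finished $y$ determines $a_N$, because $\hat y_0$ lies in the cap of $u_{a_N}$.

**Lemma 3.** *If $\|\nabla F(y,z)\|<c_0:=1/32$, then $y$ is finished.*

*Proof.* **Step 1: if $\rho_k\in(2,3)$, then $r_j\le1$ for all $j<k$.** Otherwise take the smallest $j$ with $r_j>1$. We have $\Lambda_i=0$ for $i<k$ and $S_i(r_i)=0$ for $i<j$. So the radial derivative in block $j$ is $\Phi_j'+\Xi_jS_j'Q\ge1$, a contradiction.

Since $\eta'$ vanishes outside $(2,3)$, it follows that all terms obtained by differentiating a factor $\Xi_j$ vanish at this point.

**Step 2: no $\rho_k$ lies in $[1,4]$.** Otherwise take the largest such $k$, so that $\Lambda_k=\Xi_k=1$. The terms $\sum_{j<k}\Lambda_jP_j+W$ have the form $\lambda(\rho_k)G$, with $-D_0\le G\le D_k$ by (4). Therefore
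$$\nabla_{y_k}F=-w\hat y_k+\nabla h_k+\zeta,\qquad\|\zeta\|\le2,\qquad w=11+\frac{D_k(-\lambda')_++\lambda'G}{\ell_k}.$$
If $\lambda'\le0$, the numerator is $|\lambda'|(D_k-G)\ge0$. If $\lambda'>0$, it is at least $-\lambda'D_0$. Together with (3), this gives $10\le w\le\ell_k/2$ for large $\ell$.

If the block is not aligned, the radial derivative is at least $\ell_k/2-3\ge1$. If it is aligned, the tangential component forces $\|\nabla_{\rm tan}h_k\|\le3$. By (6), the radial derivative is then at most $-10+6+2=-2$. Both cases are contradictions.

All the products $\Lambda_k$ and $\Xi_k$ are thus locally equal to one.

**Step 3: every block with $\rho_k>4$ is aligned.** Otherwise its radial derivative is at least $\Phi_k'+S_k'/2-14$. This exceeds $1$, because $S_k'/2=r_k-1$ for $r_k\le7\ell_k$ and $\Phi_k'\ge2\ell_k$ beyond that.

**Step 4: $t=t(y)$ equals $M-1$.** Suppose not. By Step 3, or by definition when $t=0$, we have $V_t=\bar\xi_{t,a_t}$. The $z$-gradient of the lock term has norm at most $7\max|\chi'|$. The choice of $A$ therefore gives
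$$\|z-D\pi(z)^\top V_t\|\le1/8.$$
Hence $\|z\|\le9/8$, so $D\pi(z)=I$ and $\|z-V_t\|\le1/8$. By (V3), $z$ is within $1/4$ of $g_{t+1,a_{t+1}}$. The cutoff of this lock equals one, and by (V2) all the others vanish.

Let $k=k(t+1)$, $u=u_{a_{t+1}}$ and $r=r_k$. By Step 2, $r<\ell_k$. Thus
$$\nabla_{y_k}F=\big(\min\{r,1\}-\min\{r-2,12\}_+\big)\hat y_k+\nabla h_k-\tfrac54\phi'(\langle u,y_k\rangle)\,u.$$
If $r\le1$, this equals $y_k-\frac54u$ and has norm at least $1/4$.

So let $r>1$ and $s=\langle u,\hat y_k\rangle$. If $s\le3/4$, the block is not aligned, and the radial derivative is at least $1-15/16>c_0$.

If $s>3/4$, the tangential parts of the last two terms are both nonpositive multiples of $u-s\hat y_k$. Each must then have norm below $c_0$. Three cases remain.

- If $r\le4$, then $\phi'=1$. Hence $1-s\le c_0^2$ and $Q\le8c_0^2$. The radial derivative is at most $1+48c_0^2-\frac54(1-c_0^2)<-1/5$.
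- If $r>4$ and the block is aligned, (6) bounds the radial derivative above by $1-2+2c_0$.
- If $r>4$ and the block is not aligned, the radial derivative is at least $1-(r-2)+(r-1)-5/4=3/4$.

Each case contradicts $\|\nabla F\|<c_0$. ∎

### C.3 Completing the proof

Put $m=\lfloor n/2\rfloor$ and $p=\lfloor d/2\rfloor$, and let $L_0$ be the smoothness constant from Lemma 2. A player whose function is $F_i$ receives the loss
$$f_i(x)=\frac{L\tau^2}{L_0}F_i(x/\tau),\qquad\tau=\frac{3L_0\epsilon}{c_0L}.\tag{7}$$
If $n$ is odd, the remaining client receives the zero function.

Assumption 1 holds, and the initial gap is $O(M\epsilon^2/L)$. So Assumption 2 holds for a suitable power of two $M=\Theta(T)$.

We have $\log K=O(\log(ndT))$. The hypothesis $d\ge C\log^2(nT)$ thus gives both $Hq\le d/2$ and the hypothesis of Proposition 1. The losses ignore any unused coordinates.

Since $2m/n\ge2/3$, Lemma 3 gives $\|\nabla f\|\ge2\epsilon$ at every unfinished point. By Markov's inequality, the output is finished with probability at least $3/4$. The designated client knows the output distribution, so it can identify $a_N$ and write it with $\lceil\log_2K\rceil$ further bits. By Proposition 1, the original cost is at least
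$$bN-\lceil\log_2K\rceil=\Omega(ndT).$$
This proves Theorem 1 and the lower bound in Theorem 3. ∎

## D Proof of the Lower Bound in Theorem 4

We place $E$ counters in sequence at geometrically decreasing scales. They share one workspace.

**Construction.** Take a chain with $N=E(M-1)$ layers and a small constant $\gamma\le1/2$. Counter $e\in\{0,\dots,E-1\}$ has variable $y^e$. Its radii, displayed time and finished state refer to $y^e/\gamma^e$. Its functions $U^e$ and $W^e$ use layer $e(M-1)+t$ in place of layer $t$.

For $e\ge1$, the initial key is read from the previous counter:
$$V_0=\sum_a\psi(\langle u_a,\hat y_0^{\,e-1}\rangle)\,\xi_{e(M-1),a}.$$
Let $\lambda_+(\rho)=\lambda(\rho)\mathbf 1\{\rho\ge3\}$, which is smooth. Define
$$R_e=\gamma^{2e}\,W^e(y^e/\gamma^e,z/\gamma^e)\prod_{j<e}\prod_k\lambda_+(\rho_k^j),$$
$$\mathcal F=\frac A2\|z\|^2+\sum_e\gamma^{2e}U^e(y^e/\gamma^e)-\sum_eR_e.$$
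The players choose their parameters as before.

The estimates of Lemma 2 show that $R_e$ has size $O(\gamma^{2e})$, gradient $O(\gamma^e)$ and Hessian $O(1)$, uniformly in $\gamma$. Here the derivatives of the earlier cutoffs sum as geometric series.

The supports of the $R_e$ are disjoint. Indeed, on the support of a later term, counter $e$ locally displays $M-1$, where $W^e=0$. Hence each player's function is $O(1)$-smooth. Also $\mathcal F(0)=0$ and $\inf\mathcal F\ge-O(M)$.

**Gradient bound.** Consider the averaged function on a valid input, and let $e$ be the first unfinished counter. The earlier terms $R_j$ vanish locally, the product in $R_e$ equals one, and $V_0$ is the correct average key. The later terms $R_j$ contribute $O(\gamma^{e+1})$ to the gradient. Applying Lemma 3 in the variables $(y^e,z)$ and fixing $\gamma$ small enough gives
$$\|\nabla\mathcal F\|\ge c_0\gamma^e/2.\tag{8}$$

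**The PL inequality.** We first treat a finished counter, for which $U=\sum_k(\varphi_k(r_k)+h_k)$ with $\varphi_k=\Phi_k-P_k$.

On $r>4\ell_k$, the function $\varphi_k$ is convex with minimizer $r_k^*=5\ell_k+11$, and $|\varphi_k'(r)|\ge|r-r_k^*|/\ell_k$. So
$$\varphi_k(r)-\varphi_k(r_k^*)\le\ell_k\,\varphi_k'(r)^2.$$
Let $G_k=\|\nabla_{y_k}U\|$. If $r_k\le7\ell_k$, then (6) gives $h_k\le G_k^2$ and $|\varphi_k'|\le3G_k$. If $r_k>7\ell_k$, then $G_k\ge\varphi_k'\ge2\ell_k$ and $h_k=O(\ell_k^2)$. With $U^\circ=\sum_k\varphi_k(r_k^*)$, every finished counter therefore satisfies
$$0\le U-U^\circ\le O(M)\,\|\nabla U\|^2.\tag{9}$$

Now let $e$ be the first unfinished counter. For $j<e$, all the terms $R_0,\dots,R_{E-1}$ are locally independent of $y^j$. So (9) gives
$$\gamma^{2j}(U^j-U^\circ)\le O(M)\,\|\nabla_{y^j}\mathcal F\|^2.$$

For $j\ge e$, put $J=\sum_k(r_k-5\ell_k)_+^2$, evaluated in counter $j$. Lemma 2 gives $U^j-U^\circ=O(J+M)$ and $\|\nabla(U^j-J/2)\|=O(\sqrt M)$. Also $\|\nabla(J/2)\|^2=J$. The terms $R_i$ that depend on $y^j$ have $i\ge j$, so their total gradient is $O(\gamma^j)$. Consequently
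$$\gamma^{2j}(U^j-U^\circ)\le O\big(\|\nabla_{y^j}\mathcal F\|^2+M\gamma^{2j}\big).$$

Finally, $A\|z\|\le\|\nabla_z\mathcal F\|+O(\gamma^e)$ and $\sum_j|R_j|=O(\gamma^{2e})$. Put $\mathcal F^\circ=U^\circ\sum_j\gamma^{2j}$. Adding these bounds and using (8),
$$\mathcal F-\mathcal F^\circ\le O(M)\,\|\nabla\mathcal F\|^2.\tag{10}$$
If all counters are finished, every $R_j$ vanishes locally, and (10) follows directly from (9).

The function $\mathcal F$ is coercive, so it has a minimizer. By (8), all counters are finished there, and (9) gives $\min\mathcal F\ge\mathcal F^\circ$. Thus (10) yields the PL inequality with constant $\Omega(1/M)$.

**Parameters.** Scale as in (7), with $L_0$ now the smoothness constant of the players' new functions and $\tau$ still free. The average loss has PL constant $\Omega(L/M)$. So Assumption 3 holds for a suitable power of two $M=\Theta(\kappa)$. Choose $\tau$ with $L\tau^2=\Theta(\Delta/M)$ so that Assumption 2 holds.

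An output with expected gap at most $\epsilon$ has $\mathbb E\|\nabla f(\hat x)\|^2\le2L\epsilon$. Since $\kappa\le\sqrt{\Delta/\epsilon}$,
$$\mathbb E\|\nabla\mathcal F(\hat x/\tau)\|^2=O(M\epsilon/\Delta)=O\big(\sqrt{\epsilon/\Delta}\big).$$
We can choose $E=\Theta(\log(\Delta/\epsilon))$ so that this is at most $\frac14(c_0\gamma^{E-1}/2)^2$. By (8), all counters are then finished with probability at least $3/4$, and the last one reveals $a_N$.

The hypothesis $d\ge C\log^3(n\Delta/\epsilon)$ gives both $EHq\le d/2$ and the hypothesis of Proposition 1. As in Section C.3, the cost is
$$\Omega(mpN)=\Omega\big(nd\kappa\log(\Delta/\epsilon)\big).\qquad∎$$
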